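# A Short Proof of Convergence for the Nonmonotone Adaptive Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang and Zhang showed that their nonmonotone adaptive trust region method either stops at a stationary point or generates iterates with $\liminf\|g_k\|=0$. We prove this by one induction, with no preliminary lemmas, for a continuously differentiable objective with a bounded level set and for bounded, possibly indefinite, model matrices. The induction shows at once that the inner cycle ends, that the iterates stay in the level set, and that the function values lie below a falling line as long as the gradients stay away from zero. For completeness, we also prove the quadratic rate with exact Hessians. This applies when the iterates converge, the Hessian is positive definite and Lipschitz near the limit, and the modified Cholesky factorization eventually leaves it unchanged.

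**Keywords**—Trust region method, Adaptive radius, Nonmonotone acceptance rule, Global convergence, Quadratic convergence.

## 1. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is continuously differentiable. The notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces.
- $g$ is the gradient of $f$, and $H$ is its Hessian when that exists.
- At an iterate $x_k$, we write $f_k$, $g_k$, $H_k$ for $f(x_k)$, $g(x_k)$, $H(x_k)$.
- $B_k$ is a symmetric model matrix, and $\Phi_k(d)=g_k^\top d+\frac12d^\top B_kd$.
- $\hat B_k=B_k+E_k$ is the positive definite matrix given by the modified Cholesky factorization of Schnabel and Eskow [1]. The correction $E_k$ is nonnegative and diagonal, and vanishes when $B_k$ is safely positive definite.

A trust region method takes its trial step by minimizing $\Phi_k$ over a ball. Zhang, Zhang and Liao [2] tied the radius to the current data through the subproblem

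$$\min\ \Phi_k(d)\quad\text{s.t.}\quad \|d\|\le c^p\,\|g_k\|\,\|\hat B_k^{-1}\|, \tag{1}$$

where $0<c<1$ and $p=0,1,2,\dots$ is raised until a step is accepted. Zhang and Zhang [3] combined (1) with the nonmonotone rule of Grippo, Lampariello and Lucidi [4], which measures progress against the largest of the last few function values. Their main result, Theorem 3.1 of [3], is the global convergence of this method.

The proof in [3] rests on five lemmas. Two bound the predicted reduction, one shows that the inner cycle is finite, one confines the iterates to the level set, and one shows that the reference values decrease to a limit. The proof then passes to the indices at which the reference values are attained, shows that the radii tend to zero along them, and computes the limiting ratio of the last rejected steps. Kamandi and Amini [5] analyze a related method with a similar chain of lemmas and the same kind of subsequence.

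Other arguments are known for nonmonotone line searches. Dai [6] works with blocks of consecutive iterations, and Cartis, Sampaio and Toint [7] obtain complexity bounds. Grapiglia and Sachs [8] give a short general proof for Lipschitz gradients. For the rule of [4], they rely on the separately proved fact that the reference values and the function values have the same limit.

Here we replace the five lemmas and the subsequence argument by an induction on the single inequality

$$f_k\le f_0-k\sigma,$$

which holds with a fixed $\sigma>0$ while the gradients stay away from zero. The inductive step examines one trial radius. It needs no monotonicity of the reference values, no blocks or subsequences, and no limit of ratios. It also needs only first derivatives, whereas the proof in [3] uses a second-order remainder.

The ingredients have precedents. That small radii are accepted away from stationary points, as seen by comparison with a steepest descent step, is classical [9, Chapter 6]. Comparing a delayed recursion with an explicit envelope is standard for asynchronous iterations; see [10, Lemma 3.1] for a geometric envelope. The closest device we know is that of Ding, Tran and Vicente [11, Lemma 3.4] for nonmonotone direct search. Their merit function corrects each stored value in proportion to its age, which is the same weighting as in our inequality. Our contribution is to make that inequality the induction hypothesis for the whole trust region argument, so that the supporting lemmas become unnecessary.

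Section 2 recalls the algorithm, Section 3 contains the proofs, and Section 4 records two extensions.

## 2. ALGORITHM MODEL

Fix an integer $N\ge0$. The reference value at $x_k$ and the predicted reduction of a trial step $d$ are

$$F_k=\max\{f_j:\ \max(0,k-N)\le j\le k\},\qquad \operatorname{pred}_k(d)=-\Phi_k(d).$$

**ALGORITHM MODEL** (see [3]).

**Step 0.** The data are $x_0\in\mathbb R^n$, a symmetric matrix $B_0$, constants $c,\eta\in(0,1)$, and a tolerance $\epsilon\ge0$. Start with $k=0$.

**Step 1.** Stop if $\|g_k\|\le\epsilon$.

**Step 2.** For $p=0,1,2,\dots$ in turn, take any solution $d$ of (1), until

$$f(x_k+d)\le F_k-\eta\operatorname{pred}_k(d). \tag{2}$$

**Step 3.** Put $x_{k+1}=x_k+d$, choose a symmetric $B_{k+1}$, increase $k$ by one, and return to Step 1.

**REMARK 2.1.**

(i) The loop in Step 2 is the *inner cycle*. Condition (2) is the ratio test of [3] with its positive denominator cleared. The stopping test is written with $\le$ so that it is meaningful for $\epsilon=0$.

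(ii) For global convergence, we use only that $\hat B_k$ is invertible and that $\{E_k\}$ is bounded whenever $\{B_k\}$ is. The latter is a standard property of the factorization [1,12], and the proof in [3] uses it too.

## 3. ANALYSIS OF CONVERGENCE

The following hypotheses are implied by those of [3].

**Assumption 3.1.**

(i) $f$ is continuously differentiable on $\mathbb R^n$, and $L=\{x: f(x)\le f_0\}$ is bounded.

(ii) The sequence $\{B_k\}$ is bounded.

By (ii) and Remark 2.1(ii), there is an $M>0$ with $\|B_k\|\le M$ and $\|\hat B_k\|\le M$ for all $k$. By (i), $L$ is compact and $g$ is uniformly continuous on bounded sets, so

$$\omega(t):=\max\{\|g(x+d)-g(x)\|:\ x\in L,\ \|d\|\le t\}\to0\quad\text{as }t\downarrow0.$$

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\epsilon=0$. Then the algorithm either stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

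*In particular, every inner cycle is finite.*

**Proof.** Suppose not. Then, whether the algorithm generates infinitely many iterates or is trapped in an inner cycle, there is a $\gamma>0$ with $\|g_k\|\ge\gamma$ at every iterate. Choose $\delta>0$ such that

$$\omega(\delta)+M\delta\le\tfrac12(1-\eta)\gamma, \tag{3}$$

and put $\sigma=\eta c\gamma\delta/(2N+2)$. We show by induction that, for every $k$, the iterate $x_k$ is generated and

$$f_k\le f_0-k\sigma. \tag{4}$$

This is impossible, because $f$ is bounded below on the compact set $L$.

The case $k=0$ is trivial. Assume the claim for $0,\dots,k$, so that $x_k\in L$. The radii in (1) start from $\|g_k\|\|\hat B_k^{-1}\|\ge\gamma/M>\delta$ and shrink by the factor $c$. Hence one of them, say $\alpha$, lies in $(c\delta,\delta]$. The vector $-\alpha g_k/\|g_k\|$ is feasible for every radius at least $\alpha$, so a solution $d$ of (1) for any such radius satisfies

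$$\operatorname{pred}_k(d)\ge\gamma\alpha-\tfrac12M\alpha^2\ge\tfrac12\gamma\alpha. \tag{5}$$

For the radius $\alpha$ itself, the mean value theorem gives a $t\in(0,1)$ for which, by (3) and (5),

$$
\begin{aligned}
f(x_k+d)-f_k+\operatorname{pred}_k(d)&=\big(g(x_k+td)-g_k\big)^\top d-\tfrac12d^\top B_kd\\
&\le\big(\omega(\delta)+M\delta\big)\alpha\le(1-\eta)\operatorname{pred}_k(d).
\end{aligned}
$$

Since $f_k\le F_k$, this step satisfies (2). The inner cycle therefore ends at a radius at least $\alpha$, and (5) applies to the accepted step. Every index in the definition of $F_k$ is at least $k-N$, so (2), (5) and the induction hypothesis give

$$f_{k+1}\le F_k-\tfrac12\eta\gamma c\delta\le f_0-(k-N)\sigma-(N+1)\sigma=f_0-(k+1)\sigma.\qquad\square$$

**REMARK 3.1.** The step from $k$ to $k+1$ uses the bound $\|g_k\|\ge\gamma$ only at $x_k$. For a tolerance $\epsilon>0$, we may therefore take $\gamma=\epsilon$, and (4) shows that the algorithm stops at an index $k\le(f_0-\min f)/\sigma$. If, in addition, $g$ is $K$-Lipschitz on $\mathbb R^n$, then $\delta=(1-\eta)\epsilon/(2K+2M)$ satisfies (3), and

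$$k\le\frac{4(N+1)(K+M)(f_0-\min f)}{c\,\eta(1-\eta)\,\epsilon^2}.$$

This is the order obtained for line searches in [7].

We turn to the local result, Theorem 3.2 of [3]. Its proof there takes $\hat B_k=B_k$ for large $k$, thus treating the Hessians near the limit as *safely* positive definite. We state this condition explicitly. The argument is the usual one for Newton's method, as in [3], and we claim no novelty for it.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\epsilon=0$, and let $f$ be twice continuously differentiable. Suppose that $x_k\to x^*$, that $H(x^*)$ is positive definite, and that $H$ is Lipschitz near $x^*$. If $B_k=H_k$ and $E_k=0$ for all large $k$, then $x_k\to x^*$ quadratically.*

**Proof.** Theorem 3.1 gives $g(x^*)=0$. Take a ball about $x^*$ on which $H$ is $\Lambda$-Lipschitz and $H\succeq\mu I$ with $\mu>0$. The Newton steps $s_k=-H_k^{-1}g_k$ tend to zero, so $x_k$ and $x_k+s_k$ lie in this ball for large $k$.

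For such $k$, the step $s_k$ is the unique minimizer of $\Phi_k$ on $\mathbb R^n$, and $\|s_k\|\le\|g_k\|\|\hat B_k^{-1}\|$. It is therefore the first trial step. Since $\operatorname{pred}_k(s_k)\ge\frac12\mu\|s_k\|^2$, Taylor's theorem gives

$$f(x_k+s_k)-f_k+\operatorname{pred}_k(s_k)\le\tfrac16\Lambda\|s_k\|^3\le(1-\eta)\operatorname{pred}_k(s_k)$$

for large $k$, so $s_k$ is accepted. With $e_k=x_k-x^*$, it follows that

$$\|e_{k+1}\|=\Big\|H_k^{-1}\int_0^1\big(H_k-H(x^*+te_k)\big)e_k\,dt\Big\|\le\frac{\Lambda}{2\mu}\|e_k\|^2.\qquad\square$$

**REMARK 3.2.** The condition on $E_k$ cannot simply be dropped. Let $f(x)=\frac12x^\top Bx$ with $B=\operatorname{diag}(1,\tau)$ and $0<\tau<1$, and take $B_k=B$. Suppose the factorization regards $B$ as unsafe and increases its second diagonal entry. Then $\theta=\tau\|\hat B^{-1}\|<1$. From $x_0=(0,1)^\top$, every first trial step is accepted and $x_{k+1}=(1-\theta)x_k$, so the convergence is only linear.

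## 4. CONCLUDING REMARKS

Under Assumption 3.1, the global convergence theorem of [3] follows from the single inequality (4). The same proof, unchanged, covers two variants of the method.

First, $F_k$ in (2) may be replaced by any reference value in $[f_k,F_k]$. The lower bound is used only to accept the step at radius $\alpha$, and the upper bound only to close the induction.

Second, (1) need not be solved exactly. Optimality enters only through (5), which holds whenever each trial step is feasible and reduces $\Phi_k$ at least as much as the best feasible step along $-g_k$.

## REFERENCES

1. R.B. Schnabel and E. Eskow, A new modified Cholesky factorization, *SIAM J. Sci. Statist. Comput.* **11**, 1136–1158, (1990).
2. X.-S. Zhang, J.-L. Zhang and L.-Z. Liao, An adaptive trust region method and its convergence, *Sci. China Ser. A* **45**, 620–631, (2002).
3. J.-L. Zhang and X.-S. Zhang, A nonmonotone adaptive trust region method and its convergence, *Comput. Math. Appl.* **45**, 1469–1477, (2003).
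4. L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* **23**, 707–716, (1986).
5. A. Kamandi and K. Amini, A new nonmonotone adaptive trust region algorithm, *Appl. Math.* **67**, 233–250, (2022); preprint version arXiv:1902.06209.
6. Y.-H. Dai, On the nonmonotone line search, *J. Optim. Theory Appl.* **112**, 315–330, (2002).
7. C. Cartis, Ph.R. Sampaio and Ph.L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, *Optimization* **64**, 1349–1361, (2015).
8. G.N. Grapiglia and E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, *Numer. Algorithms* **87**, 779–796, (2021).
9. A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, (2000).
10. H.R. Feyzmahdavian and M. Johansson, Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees, arXiv:2109.04522, (2021).
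11. A. Ding, T.H. Tran and L.N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567, (2026).
12. H.-R. Fang and D.P. O'Leary, Modified Cholesky algorithms: A catalog with new approaches, *Math. Program.* **115**, 319–349, (2008).
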